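\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\renewcommand{\thetheo}{\arabic{section}.\arabic{theo}}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\renewcommand{\labelenumi}{\textit{\roman{enumi}})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sech}{sech}

\title{Mean Power of Self-Excited Discrete-Time Lur'e Models\\
with Nonsingular Jacobians: A Determinant Threshold}
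\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-excited Lur'e model has a bounded response that almost never converges. This paper asks whether that response must carry positive mean power. We consider discrete-time models with asymptotically stable linear dynamics having a zero at 1, a linearly unstable equilibrium, and an affinely constrained, piecewise-C$^1$ nonlinearity that satisfies a common Lyapunov condition and makes every one-sided closed-loop Jacobian nonsingular. Let $J$ be the Jacobian at the equilibrium. For almost all initial conditions, the output energy over $t$ steps grows at least like $\log t$, and it grows linearly if $|\det J|>1$. Both statements are sharp. If $|\det J|\le1$, then the nonlinearity can be changed on an arbitrarily short interval, without changing $J$ or leaving the class, so that the mean power is zero on an open set of initial conditions. If $|\det J|<1$, then the energy on this set is $O(\log t)$.
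\end{abstract}

\section{Introduction}

Flutter and thermoacoustic instability are examples of self-excited oscillation, in which a steady supply of energy sustains an unsteady response. For identification from sampled data, such systems can be represented by a discrete-time Lur'e model, that is, a linear system in a loop with a static nonlinearity \cite{ident}. Paredes, Kouba, and Bernstein \cite{PKB} call such a model \emph{self-excited} if, for each constant input, every trajectory is bounded and almost no trajectory converges. They prove this property for models with a washout zero, an unstable equilibrium, and a suitable affinely constrained, piecewise-C$^1$ nonlinearity.

Nonconvergence does not say how often the output is appreciably different from zero. An output made of bursts separated by ever longer pauses fails to converge, yet its root-mean-square value may be zero. The present paper asks whether the models of \cite{PKB} can behave in this way. More precisely, how slowly can the output energy
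\begin{equation}\label{energy}
E_t\triangleq\sum_{k=0}^{t-1}y_k^2
\end{equation}
grow on a set of initial conditions of positive measure, and which linearizations force the mean power $E_t/t$ to stay away from zero?

Periodic solutions of discrete-time Lur'e models are constructed in \cite{SC}, and their amplitudes are bounded in \cite{TGC}, but these results concern particular trajectories. The closest work lies in smooth ergodic theory, where zero mean power on a set of positive measure corresponds to a \emph{Dirac physical measure} at the equilibrium. Specifically,
\begin{itemize}
\item Dirac physical measures at saddles of surface diffeomorphisms occur in the figure-eight attractor, near homoclinic tangencies \cite{CV,KS}, and in the C$^1$ example of \cite{GGS}.
\item \cite{KNS} obtains such measures in higher dimension by C$^r$-small perturbations of a model with one expanding direction and real eigenvalues that satisfy a partial dissipativity condition.
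\item For C$^1$-generic diffeomorphisms, a fixed point that carries a physical measure has Jacobian determinant of magnitude less than 1 \cite{San}; see \cite[Theorem 2.3]{GGS}. For interval maps with a critical point, even a repelling fixed point can carry one \cite{HK}.
\end{itemize}
In a Lur'e model the linear dynamics are given, and only one scalar function of one variable is available. The equilibrium may have several unstable eigenvalues, complex or repeated eigenvalues, and eigenvalues on the unit circle. To our knowledge, the linearizations that allow zero mean power have not been determined in this setting.

We determine them for the \emph{admissible} nonlinearities of Definition \ref{adm}. These satisfy the hypotheses of \cite[Theorem 3.9]{PKB} and, in addition, make every one-sided closed-loop Jacobian nonsingular. The addition is automatic for piecewise-affine nonlinearities. Table \ref{tab} gives the answer, which depends only on the determinant of the Jacobian $J$ at the equilibrium.

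\begin{table}[h]
\caption{Energy Growth for Admissible Nonlinearities}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{Every nonlinearity, almost all $x_0$} & \textbf{Some nonlinearity, an open set of $x_0$}\\
\hline
$|\det J|>1$ & $E_t\ge ct$ for large $t$ & $E_t=O(t)$\\
$|\det J|=1$ & $E_t\ge c\log t$ for large $t$ & $E_t=O(t^{1-c})$\\
$|\det J|<1$ & $E_t\ge c\log t$ for large $t$ & $E_t=O(\log t)$\\
\hline
\end{tabular}
\end{table}

The lower bounds come from volume estimates. The principal result is Theorem \ref{main}, which gives the last two upper bounds for all linear dynamics in the class, of any order, and for every nonsingular, unstable $J$ with $|\det J|\le1$. In contrast to \cite{KS,KNS}, the modification of the map is only piecewise C$^1$ and need not be C$^1$-small.

The construction draws on several known ideas. Balancing singular values by sending expanding directions to contracting ones is the method of \cite{BDP,BV}, which we use in the form found in \cite{BM}. Prescribing derivatives along an orbit goes back to \cite{Franks}, and guiding an open set by infinitely many small perturbations near a tangency goes back to \cite{CV}. The new steps show that all of the required steering can be done by scalar gains that nearly produce a homoclinic tangency, and that one C$^1$ function can realize all of these gains. The latter step integrates a space-filling curve of homoclinic trajectories.

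Section \ref{sec2} describes the model and proves the lower bounds. Section \ref{sec3} constructs models with zero mean power. There, Lemmas \ref{steer}, \ref{atlas}, \ref{smalldet}, and \ref{spread} lead to Proposition \ref{schedule}, which, with Lemma \ref{generic}, yields Proposition \ref{realize} and then Theorem \ref{main}. Section \ref{sec4} applies the results to examples from \cite{PKB}.

{\bf Nomenclature and terminology.} $\spr$ is the spectral radius, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mu$ is Lebesgue measure, and $\wedge^p$ is the $p$th exterior power. A continuous function on $\R$ is \emph{piecewise C$^1$} (PWC$^1$) if $\R$ is a locally finite union of closed intervals on each of which the function is C$^1$. The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on the indices $i,j,k,m,t,N$.

\section{Energy of the Lur'e Model}\label{sec2}

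Throughout, $(A,B,C)$ is a minimal SISO realization of $G(\bz)=C(\bz I-A)^{-1}B$ of order $n\ge2$, with $\spr(A)<1$ and $G(1)=0$. For $v\in\R$ and $\phi\colon\R\to\R$, the model is
\begin{equation}\label{lure}
x_{k+1}=Ax_k+B(\phi(y_k)+v),\qquad y_k=Cx_k.
\end{equation}

\begin{defin}\label{adm}
$\phi$ is \emph{admissible} if it has the following properties:
\begin{enumerate}
\item $\phi$ is PWC$^1$, $\phi(0)=0$, $\kappa\triangleq\phi'(0)$ exists, and $J\triangleq A+\kappa BC$ satisfies $\spr(J)>1$.
\item $A+aBC$ is nonsingular whenever $a$ is a one-sided derivative of $\phi$ at some point.
\item There exist $\alpha_{\rm l},\alpha_{\rm h}\in\R$ and a positive-definite $P$ such that $\phi(y)-\alpha_{\rm l}y$ is bounded on $(-\infty,0]$, $\phi(y)-\alpha_{\rm h}y$ is bounded on $[0,\infty)$, and $P-(A+\alpha BC)^{\rm T}P(A+\alpha BC)$ is positive definite for $\alpha\in\{0,\alpha_{\rm l},\alpha_{\rm h}\}$.
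\end{enumerate}
\end{defin}

If $\phi$ is admissible, then \eqref{lure} is self-excited by \cite[Theorem 3.9]{PKB}. That theorem allows \textit{ii}) to fail on a set of nonzero points without accumulation points. Our proofs do not use it.

The equilibrium $x_{\rm e}\triangleq(I-A)^{-1}Bv$ satisfies $Cx_{\rm e}=G(1)v=0$. Translating the state by $x_{\rm e}$ therefore removes $v$ and preserves the output, and we assume that $v=0$. With $\psi(y)\triangleq\phi(y)-\kappa y$, \eqref{lure} becomes
\begin{equation}\label{shifted}
x_{k+1}=f(x_k),\qquad f(x)\triangleq Jx+B\psi(Cx).
\end{equation}
The realization $(J,B,C)$ is minimal. For nonsingular $J$, define $h\triangleq CJ^{-1}B$. Then
\begin{equation}\label{det}
\det(J+sBC)=(1+hs)\det J,
\end{equation}
so that \textit{ii}) excludes at most one slope.

\begin{prop}\label{basic}
Let $\phi$ be admissible.
\begin{enumerate}
\item There is a compact set $\Omega$ such that $f(\Omega)\subseteq\Omega$ and every trajectory enters $\Omega$.
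\item Let $\phi$ be C$^1$ on a compact interval $I$, and let $D>0$ be the minimum of $|\det(A+\phi'BC)|$ on $I$. Then, for all Borel sets $\cM$,
\[
\mu(\{x\colon Cx\in I,\ f(x)\in\cM\})\le\mu(\cM)/D.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $|x|_P\triangleq(x^{\rm T}Px)^{1/2}$. Property \textit{iii}) gives $\lambda\in(0,1)$ such that $|f(x)|_P\le\lambda|x|_P+K$. Hence \textit{i}) holds with $\Omega=\{x\colon|x|_P\le(K+1)/(1-\lambda)\}$.

For \textit{ii}), write $y=Cx$ and note that $CJ^{-1}f(x)=y+h\psi(y)$. By \eqref{det}, this function of $y$ is strictly monotone on $I$. Thus, on the slab $Cx\in I$, the point $f(x)$ determines $y$, and then $x=J^{-1}(f(x)-B\psi(y))$. Since $f$ is injective on the slab, the change of variables formula applies.
\end{proof}

\begin{theo}\label{lower}
Let $\phi$ be admissible. Then there exists $c>0$ such that, for almost all $x_0$, the following hold:
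\begin{enumerate}
\item $\liminf_{t\to\infty}E_t/\log t\ge c$.
\item If $|\det J|>1$, then $\liminf_{t\to\infty}E_t/t\ge c$.
\end{enumerate}
\end{theo}

\begin{proof}
By Proposition \ref{basic}, preimages of null sets are null and every trajectory enters $\Omega$. It thus suffices to consider $x_0\in\Omega$. For small $\delta>0$, cover $C\Omega$ by disjoint bounded intervals $I_0=[-\delta,\delta],I_1,\dots,I_R$ on whose closures $\phi$ is C$^1$, and let $D_0,\dots,D_R$ be the corresponding minima. Let $b_t(x_0)$ be the number of $k<t$ such that $|y_k|>\delta$, so that $E_t\ge\delta^2b_t$. Apply Proposition \ref{basic}\textit{ii}) along each sequence of $t$ intervals and sum over the sequences. For $\theta\in(0,1]$, this gives
\begin{equation}\label{count}
\int_{\Omega\cap f^{-t}(\cM)}\theta^{b_t}\,{\rm d}\mu\le q(\theta)^t\mu(\cM),\qquad q(\theta)\triangleq\frac1{D_0}+\theta\sum_{j=1}^R\frac1{D_j}.
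\end{equation}

To prove \textit{ii}), choose $\delta$ so that $D_0>1$, and then $\theta<1$ so that $q(\theta)<1$. Taking $\cM=\Omega$ gives
\[
\mu(\{x_0\in\Omega\colon b_t\le ct\})\le(\theta^{-c}q(\theta))^t\mu(\Omega).
\]
This is summable for small $c$, and the Borel--Cantelli lemma gives \textit{ii}).

To prove \textit{i}), write $x=x_{\rm u}+x_{\rm cs}$ according to the eigenvalues of $J$ of magnitude greater than 1 and at most 1. Choose $1<\rho_1<\rho_2$ and a norm $|x|=\max\{|x_{\rm u}|,|x_{\rm cs}|\}$ such that $|Jx_{\rm u}|\ge\rho_2|x_{\rm u}|$ and $|Jx_{\rm cs}|\le\rho_1|x_{\rm cs}|$. Choose $\delta$ so that the induced norm of $\psi'(y)BC$ is at most $(\rho_2-\rho_1)/2$ on $I_0$. For $y\in I_0$, the matrix $J+\psi'(y)BC$ then preserves the cone $|x_{\rm cs}|\le|x_{\rm u}|$ and expands its vectors by at least $\rho\triangleq(\rho_1+\rho_2)/2$.

Let $\cM_N\triangleq\{x\in\Omega\colon b_N(x)=0\}$. If $x,x'\in\cM_N$ and $x_{\rm cs}=x'_{\rm cs}$, then the mean value theorem gives $\rho^N|x-x'|\le|f^N(x)-f^N(x')|\le K$. By Fubini's theorem, $\mu(\cM_N)\le K\rho^{-N}$. Choose an integer $a\ge1$ with $\rho^a>q(1)$. By \eqref{count}, the measures of the sets $\Omega\cap f^{-t}(\cM_{at})$ are summable. Hence, for almost all $x_0$ and all large $t$, some $k\in[t,(a+1)t)$ satisfies $|y_k|>\delta$. It follows that $\liminf b_t/\log t\ge1/\log(a+1)$.
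\end{proof}

\section{Self-Excited Dynamics with Zero Mean Power}\label{sec3}

In this section, $J=A+\kappa BC$ is nonsingular and $\spr(J)>1$. Through Theorem \ref{main}, we also assume that $|\det J|\le1$. Let $\cU$ and $\cS$ be the spectral subspaces of $J$ for the eigenvalues outside and inside the unit circle, with spectral projections $\Pi_{\rm u}$ and $\Pi_{\rm s}$. Both subspaces are nonzero, but they need not span $\R^n$.

For $j\in\Z$, let $h_j\triangleq CJ^{j-1}B$. We first treat the case
\begin{equation}\label{primitive}
\gcd\{j\ge1\colon h_j\ne0\}=1.
\end{equation}
This assumption is in force through Proposition \ref{realize} and is removed in the proof of Theorem \ref{main}.

The plan is to find gains $a_k$, almost all of them zero, for which the products of the matrices $J+a_kBC$ tend rapidly to zero. We then construct $\psi$ and a trajectory of \eqref{shifted} along which $\psi'(y_k)=a_k$. This trajectory attracts an open set.

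\subsection{Preliminary Results}

A \emph{word} of length $L$ is a vector $s=(s_0,\dots,s_{L-1})\in\R^L$. It is \emph{nonsingular} if
\[
T(s)\triangleq(J+s_{L-1}BC)\cdots(J+s_0BC)
\]
is nonsingular. A \emph{path} $\gamma$ of length $L$ from $\xi_0$ to $\xi_L$ is a solution of
\[
\xi_{i+1}=J\xi_i+B\eta_i,\qquad 0\le i<L,
\]
together with its inputs $\eta_i=\eta_i(\gamma)$. Paths of length $L$ form a vector space. We extend each path to all $i\in\Z$ using zero inputs and write $y_i(\gamma)\triangleq C\xi_i$. A path is \emph{homoclinic} if $\xi_0\in\cU$ and $\xi_L\in\cS$, in which case $\xi_i\to0$ exponentially as $|i|\to\infty$.

For $\cA\subseteq\{0,\dots,L-1\}$, an \emph{$\cA$-path} is a path whose inputs vanish outside $\cA$. It is \emph{proper} if $y_i\ne0$ and $y_i+h\eta_i\ne0$ for all $i\in\cA$. A proper $\cA$-path determines the word $s(\gamma)$ with entries $\eta_i/y_i$ on $\cA$ and zero elsewhere. This word is nonsingular by \eqref{det}, and $T(s(\gamma))\xi_0=\xi_L$. If $\cA$ contains $n$ consecutive integers, then controllability implies that the linear \emph{endpoint map} $\gamma\mapsto(\xi_0,\xi_L)$ from $\cA$-paths to $\R^n\times\R^n$ is onto.

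The next two lemmas are proved in the appendix. The first is a variant, with nonsingular gains, of the controllability theorem of Evans and Murthy \cite{EM}.

\begin{lem}\label{steer}
Let $e,e'\in\R^n$ be nonzero, and let $\ell\ge1$. Then there exist $L$, a set $\cA$ containing $\ell$ consecutive integers, and a proper $\cA$-path of length $L$ from $e$ to $e'$.
\end{lem}

\begin{lem}\label{generic}
Let $L_1,\dots,L_R\ge3n$. Then there exist homoclinic paths $\Gamma^1,\dots,\Gamma^R$ of these lengths such that the numbers $y_i(\Gamma^r)$, where $i\in\Z$ and $1\le r\le R$, are nonzero and pairwise distinct.
\end{lem}

\subsection{Contraction by Sparse Gains}

Two nearby homoclinic trajectories of a C$^1$ model differ, to first order, by a homoclinic solution of the linearized equation. We therefore use only words that are close to the words of homoclinic paths.

\begin{defin}
A \emph{chart} consists of a length $L$, a set $\cA\subseteq\{0,\dots,L-1\}$ containing $3n$ consecutive integers, and a closed ball $\cZ$ of positive radius in the space of $\cA$-paths, such that the center of $\cZ$ is homoclinic and every member of $\cZ$ is proper. The set of homoclinic members of $\cZ$ is denoted by $\cZ^0$. A \emph{word of the chart} is a word $s\in\R^L$ that vanishes outside $\cA$. Its \emph{defect} is its distance to $s(\cZ^0)$.
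\end{defin}

The set $\cZ^0$ is nonempty, compact, and convex. Given a finite family of charts, a \emph{$\delta$-word} is a word of a specified chart of the family whose defect is at most $\delta$. By compactness, there exist $\delta_0>0$ and $\Lambda\ge1$ such that
\begin{equation}\label{Lambda}
\|T(s)\|\le\Lambda,\qquad\|T(s)^{-1}\|\le\Lambda\qquad\text{for all $\delta_0$-words $s$.}
\end{equation}

\begin{lem}\label{atlas}
There is a finite family of charts with the following property. For every $\delta>0$, all sufficiently large $N$, and all nonzero $w,w'\in\R^n$, there exist nonsingular $\delta$-words $s,s',s''$ such that
\begin{equation}\label{X}
X\triangleq J^NT(s'')\,J^NT(s')\,J^NT(s)
\end{equation}
maps $w$ to a multiple of $w'$.
\end{lem}

\begin{proof}
For each unit vector $w$, Lemma \ref{steer} gives nonsingular words $s$ and $s''$ such that
\begin{equation}\label{proj}
\Pi_{\rm u}T(s)w\ne0,\qquad\Pi_{\rm s}T(s'')^{-1}w\ne0.
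\end{equation}
These conditions are open in $w$, and they persist when zeros are placed after $s$ and before $s''$. By compactness, one length $\ell\ge3n$ serves for all $w\ne0$. Use Lemma \ref{steer}, with $e\in\cU$ and $e'\in\cS$, to choose a first chart whose set $\cA$ contains $\ell$ consecutive integers.

For each $w\ne0$, the vectors in \eqref{proj} are rational functions of the words of this chart. Neither is identically zero, as is seen by taking words supported on the $\ell$ consecutive integers and using the fact that $J$ commutes with the projections. Hence \eqref{proj} can be achieved by nonsingular $\delta$-words. By compactness again, finitely many such words suffice for all unit vectors $w$, with both vectors in \eqref{proj} having norm at least some $c_\delta>0$.

Next, for each pair of unit vectors $(e,e')\in\cU\times\cS$, Lemma \ref{steer} gives a chart whose center runs from $e$ to $e'$. The endpoint map sends its ball onto a neighborhood of $(e,e')$. Add finitely many of these charts, chosen so that the images of their balls cover a neighborhood of the set of all such pairs. The resulting family does not depend on $\delta$.

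Now let $w$ and $\tilde w\triangleq J^{-N}w'$ be normalized to unit length. From the finite set above, choose $s$ for $w$ and $s''$ for $\tilde w$. Let $e$ and $e'$ be the unit vectors along $J^NT(s)w$ and $J^{-N}T(s'')^{-1}\tilde w$. As $N\to\infty$, the distances from $e$ to $\cU$ and from $e'$ to $\cS$ tend to zero, uniformly in $w$ and $\tilde w$. For large $N$, therefore, a path $\gamma$ in one of the balls $\cZ$ runs from $e$ to $e'$. Every limit of such paths as $N\to\infty$ is homoclinic, and so the distance from $\gamma$ to $\cZ^0$ tends uniformly to zero. Thus $s'\triangleq s(\gamma)$ is a $\delta$-word for large $N$, and $T(s')e=e'$ gives the result.
\end{proof}

The following lemma is needed only at the threshold.

\begin{lem}\label{smalldet}
Assume that $|\det J|=1$, and let $\varepsilon>0$. Then some chart has a word $s$ of defect zero such that $|\det T(s)|<\varepsilon$.
\end{lem}

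\begin{proof}
Since $|\det A|<1$, \eqref{det} implies that $h\ne0$. The matrix $J-BC/h$ has rank $n-1\ge1$, so there exists $w$ such that $Cw\ne0$ and $w_*\triangleq(J-BC/h)w\ne0$. Lemma \ref{steer} with $\ell=3n$ gives a proper path from a point of $\cU$ to $w$ and a proper path from $w_*$ to a point of $\cS$. Let $a\to-1/h$ with $a\ne-1/h$. Since the endpoint map is onto, a perturbation tending to zero makes the second path start at $(J+aBC)w$ and keeps its final point. Join the two paths by one step with input $aCw$. The result is a proper homoclinic path, which we take as the center of a chart. In the determinant of its word, the factor $1+ha$ tends to zero and the other factors remain bounded.
\end{proof}

For a nonsingular matrix with singular value decomposition $M=\sum_i\sigma_iu_iv_i^{\rm T}$, where $\sigma_1\ge\dots\ge\sigma_n$, define
\[
\Phi(M)\triangleq\sum_{p=1}^{n-1}\Big(\log\|\wedge^pM\|-\frac pn\log|\det M|\Big).
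\]
Each summand is nonnegative, is subadditive under products, and is at most $p\log(\sigma_1/\sigma_n)$. In particular,
\begin{equation}\label{Phi}
\log\|M\|-\tfrac1n\log|\det M|\le\Phi(M)\le n^2\log(\sigma_1/\sigma_n).
\end{equation}
The following estimate follows the argument of \cite{BV,BM}. We include the short proof.

\begin{lem}\label{spread}
Let $X$ be nonsingular, assume that $Xu_1$ is a multiple of $v_n$, and let $\beta\triangleq2-n^{-3}$. Then
\[
\Phi(MXM)\le\beta\Phi(M)+\Phi(X)+\log3.
\]
\end{lem}

\begin{proof}
Choose $p<n$ to maximize $g\triangleq\log(\sigma_p/\sigma_{p+1})$. By \eqref{Phi}, $\Phi(M)\le n^3g$. Write $\wedge^pM=\sigma uv^{\rm T}+Q$, where $\sigma=\|\wedge^pM\|$, $u=u_1\wedge\dots\wedge u_p$, $v=v_1\wedge\dots\wedge v_p$, and $\|Q\|=\sigma e^{-g}$. The number $v^{\rm T}(\wedge^pX)u=\det[v_i^{\rm T}Xu_j]_{i,j\le p}$ is zero because the first column vanishes. The other three terms in the expansion of $\wedge^p(MXM)$ give
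\[
\|\wedge^p(MXM)\|\le3e^{-g}\|\wedge^pM\|^2\|\wedge^pX\|.
\]
Subadditivity of the remaining summands yields $\Phi(MXM)\le2\Phi(M)+\Phi(X)-g+\log3$.
\end{proof}

Given words $s^1,s^2,\dots$ and positive integers $N_1,N_2,\dots$, form the gain sequence $(a_k)_{k\ge0}$ by listing $s^1$, then $N_1$ zeros, then $s^2$, then $N_2$ zeros, and so on. The steps occupied by $s^j$ and the following $N_j$ zeros form the $j$th \emph{cycle}. Let
\[
W_0\triangleq I,\qquad W_k\triangleq(J+a_{k-1}BC)\cdots(J+a_0BC).
\]

\begin{prop}\label{schedule}
There exist a finite family of charts, nonsingular words $s^j$ of these charts, and nondecreasing positive integers $N_j$ such that the following hold:
\begin{enumerate}
\item The defect of $s^j$ tends to zero.
\item $\|W_k\|\le Ke^{-N_j}$ for all $k$ in the $j$th cycle.
\item $N_j\ge cj^c$. If $|\det J|<1$, then $N_j\ge ce^{cj}$.
\end{enumerate}
\end{prop}

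\begin{proof}
Take the family of Lemma \ref{atlas}, with $\delta_0$ and $\Lambda$ as in \eqref{Lambda}. There exist $N_*\ge1$ and numbers $\delta_N\le\delta_0$ tending to zero such that the conclusion of that lemma holds with $\delta=\delta_N$ for each $N\ge N_*$. Fix a word $\bar s$ of defect zero. If $|\det J|=1$, use Lemma \ref{smalldet} to take $\bar s$ from one additional chart, with $|\det T(\bar s)|\le e^{-1}\Lambda^{-3n}$.

For $N\ge N_*$, define
\[
M_0\triangleq J^NT(\bar s),\qquad M_{m+1}\triangleq M_mX_mM_m,
\]
where $X_m$ has the form \eqref{X}, uses $\delta_N$-words of the original family, and satisfies the hypothesis of Lemma \ref{spread} for $M_m$. Thus $M_m$ is the product over $2^m$ cycles with word $\bar s$ and $3(2^m-1)$ other cycles, each ending in $N$ zeros. By \eqref{Lambda} and \eqref{Phi}, both $\Phi(M_0)$ and $\Phi(X_m)$ are at most $KN$. Since $\beta>1$, Lemma \ref{spread} and \eqref{Phi} give a constant $K_1\ge1$ such that
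\begin{equation}\label{block}
\log\|M_m\|\le\tfrac1n\log|\det M_m|+K_1N\beta^m.
\end{equation}

Suppose first that $|\det J|<1$. After increasing $N_*$, we have $\log|\det M_m|\le-cN2^m$. Since $\beta<2$, we can fix $m$ so that $\|M_m\|\le e^{-N}$ for all $N\ge N_*$. Call the corresponding list of gains the $N$-block. It has $O(N)$ bounded entries, so its partial products have norm at most $e^{K_2N}$ for some $K_2>0$. Concatenate the blocks with
\[
N=N(r)\triangleq\lceil N_*(1+\theta)^r\rceil,\qquad r=0,1,\dots,\qquad\theta\triangleq1/(K_2+1).
\]
Since $\sum_{r'<r}N(r')\ge(K_2+1)(N(r)-1-N_*)$, we obtain $\|W_k\|\le Ke^{-N(r)}$ throughout block $r$. All blocks have the same number of cycles, so $N_j$ grows geometrically.

Suppose next that $|\det J|=1$. The choice of $\bar s$ gives $\log|\det M_m|\le-2^m$. Define the $N$-block using the least $m$ such that $K_1N\beta^m\le2^m/(2n)$. Then $cN^b\le2^m\le KN^b$, where $b\triangleq\log2/\log(2/\beta)$. By \eqref{block}, the product over this block has norm at most $e^{-cN^b}$. Its partial products have norm at most $e^{KN^{b+1}}$. For $N=N_*,N_*+1,\dots$, list the $N$-block $N$ times in succession. Within any copy of the $N$-block,
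\[
\log\|W_k\|\le KN^{b+1}-c\sum_{N'=N_*}^{N-1}(N')^{b+1}\le K-N.
\]
The number of cycles with $N_j\le N$ is $O(N^{b+2})$, and so $N_j\ge cj^{1/(b+2)}$.

In both cases, \textit{i}) follows from $\delta_N\to0$.
\end{proof}

\subsection{Realization by a Memoryless Nonlinearity}

\begin{prop}\label{realize}
There exist a finite union $\cD$ of disjoint compact intervals with $0$ in its interior, a C$^1$ function $\psi\colon\cD\to\R$, and a nonempty open ball of initial conditions such that the following hold:
\begin{enumerate}
\item $\psi$ vanishes near $0$, and $1+h\psi'$ has no zeros.
\item For each $x_0$ in the ball, the output of \eqref{shifted} remains in $\cD$ and does not converge.
\item For each $x_0$ in the ball, $E_t=O(t^{1-c})$. If $|\det J|<1$, then $E_t=O(\log t)$.
\end{enumerate}
\end{prop}

\begin{proof}
Take the charts, words, and integers of Proposition \ref{schedule}. To simplify notation, we omit the index of the chart.

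\emph{Step 1: A curve of homoclinic paths for each chart.}
Lemma \ref{generic} assigns to each chart a homoclinic path $\Gamma$ of length $L$, whose inputs need not vanish outside $\cA$. The outputs of all these paths are distinct and nonzero, and they accumulate only at $0$. Call $y_i$ a \emph{tail output} if $i\notin[0,L)$. Choose compact intervals $I_i$ centered at $y_i(\Gamma)$ for $0\le i<L$, and a finite union $\cO$ of compact intervals whose interior contains $0$ and all tail outputs. We can make $\cO$ and the intervals $I_i$ of all charts pairwise disjoint. Let $\cD$ be their union.

Let $\cC\subset[0,1]$ be the middle-thirds Cantor set. Every nonempty compact metric space is a continuous image of $\cC$ \cite[Theorem 4.18]{Kechris}. Since $\cZ^0$ is convex, linear interpolation across the gaps gives a continuous $\zeta\colon[0,1]\to\cZ^0$ with $\zeta(\cC)=\cZ^0$. Define the homoclinic paths
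\begin{equation}\label{curve}
\Gamma(\tau)\triangleq\Gamma+\varepsilon\int_0^\tau\zeta(\tau')\,{\rm d}\tau',\qquad\tau\in[0,1].
\end{equation}
Choose $\varepsilon>0$ so small that, for all $\tau$, the output $y_i(\Gamma(\tau))$ lies in $I_i$ for $0\le i<L$ and in $\cO$ otherwise, at a distance from the boundary that is bounded away from zero.

For $i\in\cA$, the derivative of $\tau\mapsto y_i(\Gamma(\tau))$ is $\varepsilon y_i(\zeta(\tau))$, which is continuous and nonzero. Hence $\psi_0(y_i(\Gamma(\tau)))\triangleq\eta_i(\Gamma(\tau))$ defines a C$^1$ function on a subinterval of $I_i$, and
\begin{equation}\label{slope}
\psi_0'(y_i(\Gamma(\tau)))=\frac{\eta_i(\zeta(\tau))}{y_i(\zeta(\tau))}=s_i(\zeta(\tau)).
\end{equation}
Extend $\psi_0$ to $I_i$ along its tangent lines at the two ends. For $i\in[0,L)\setminus\cA$, the input $\eta_i(\Gamma(\tau))$ does not depend on $\tau$, and we let $\psi_0$ equal this constant on $I_i$. Finally, let $\psi_0=0$ on $\cO$. Since the members of $\cZ^0$ are proper, $1+h\psi_0'$ has no zeros on $\cD$.

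\emph{Step 2: A separate parameter interval for each cycle.}
In the chart of $s^j$, choose $\tau_j^*\in\cC$ such that $\|s(\zeta(\tau_j^*))-s^j\|$ is the defect of $s^j$. Let the integer $g$ satisfy $2^{g-1}\le j<2^g$, and take the interval of length $3^{1-g}$ in the construction of $\cC$ that contains $\tau_j^*$. Divide its middle third into $2^g$ equal parts, and let $\Theta_j$ be the interior of the $j$th part. The intervals $\Theta_j$ are pairwise disjoint, and $\Theta_j$ has length $6^{-g}\ge(2j)^{-3}$. By uniform continuity and Proposition \ref{schedule}\textit{i}),
\begin{equation}\label{close}
\sup_{\tau\in\Theta_j}\|s(\zeta(\tau))-s^j\|\to0.
\end{equation}
Let $\Gamma_j$ be the path \eqref{curve} of this chart at the midpoint of $\Theta_j$. Let $p_j\in\cU$ and $q_j\in\cS$ be its initial and final points.

\emph{Step 3: A reference trajectory.}
For $j\ge2$, a fixed right inverse of the endpoint map of the chart gives an $\cA$-path $\Delta_j$ from $J^{N_{j-1}}q_{j-1}$ to $J^{-N_j}p_{j+1}$. By Proposition \ref{schedule}\textit{iii}),
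\begin{equation}\label{Delta}
\|\Delta_j\|\le Ke^{-cN_{j-1}}=o(j^{-3}).
\end{equation}
In cycle $j$, follow $\Gamma_j+\Delta_j$, and then apply zero input for $N_j$ steps. The states during these steps are
\begin{equation}\label{pause}
J^iq_j+J^{i-N_j}p_{j+1},\qquad0\le i\le N_j.
\end{equation}
The last of them is the initial point of $\Gamma_{j+1}+\Delta_{j+1}$. The cycles therefore join into one solution of $\bar x_{k+1}=J\bar x_k+B\bar\eta_k$, with output $\bar y_k\triangleq C\bar x_k$.

We keep only the cycles $j\ge j_0$, where $j_0$ is large, and restart time at cycle $j_0$. This multiplies $W_k$ on the right by a fixed matrix and thus preserves Proposition \ref{schedule}\textit{ii}).

\emph{Step 4: Correction of values and slopes.}
Let step $k$ be position $i\in\cA$ of cycle $j$. By Step 2 and \eqref{Delta}, there exists $c_0>0$ such that, for large $j$ and $r_j\triangleq c_0j^{-3}$,
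\[
[\bar y_k-2r_j,\bar y_k+2r_j]\subset y_i(\Gamma(\Theta_j)).
\]
These intervals are pairwise disjoint as $k$ ranges over such steps. On each of them, define
\[
\omega_k(y)\triangleq\bar\eta_k+a_k(y-\bar y_k)-\psi_0(y).
\]
By \eqref{slope} and \eqref{close}, $\sup|\omega_k'|=o(1)$. Since $\psi_0(y_i(\Gamma_j))=\eta_i(\Gamma_j)$, \eqref{Delta} gives $\omega_k(\bar y_k)=o(r_j)$. Hence $\sup|\omega_k|=o(r_j)$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$, and set
\[
\psi(y)\triangleq\psi_0(y)+\sum_k\chi\Big(\frac{y-\bar y_k}{r_j}\Big)\omega_k(y),
\]
where the sum is over these steps and $j$ is the cycle containing $k$. The terms have disjoint supports and their C$^1$ norms tend to zero, so the sum converges in C$^1$. For large $j_0$, the sum is small enough that \textit{i}) holds.

We claim that, for large $j_0$ and \emph{every} step $k$ of every cycle $j\ge j_0$,
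\begin{equation}\label{affine}
y\in\cD\quad\text{and}\quad\psi(y)=\bar\eta_k+a_k(y-\bar y_k)\qquad\text{whenever }|y-\bar y_k|\le r_j.
\end{equation}
At positions in $\cA$, this holds by construction. At the other positions $i<L$, we have $a_k=0$, the function $\psi$ equals $\bar\eta_k$ on $I_i$, and $\bar y_k$ stays away from the boundary of $I_i$ by \eqref{Delta}. During the remaining steps, $a_k=\bar\eta_k=0$. Each term in \eqref{pause} is mapped by $C$ to a tail output of $\Gamma_j$ or $\Gamma_{j+1}$, and one of the two terms has norm at most $Ke^{-cN_j}$. Thus $\bar y_k$ lies in $\cO$ and stays away from its boundary. This proves \eqref{affine}.

\emph{Step 5: An open set of trajectories.}
The sequence $e^{-N_j}/r_j$ is bounded. Hence, if $\|x_0-\bar x_0\|$ is sufficiently small, then $|CW_k(x_0-\bar x_0)|\le r_j$ for every $j\ge j_0$ and every $k$ in cycle $j$. Induction using \eqref{affine} gives
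\[
x_k=\bar x_k+W_k(x_0-\bar x_0),\qquad k\ge0.
\]
At the start of each cycle, $y_k$ lies in the interval $I_0$ of some chart and is thus bounded away from zero. At the middle of \eqref{pause}, $y_k$ tends to zero. This proves \textit{ii}).

Each cycle contributes at most $K$ to \eqref{energy}. Indeed, the paths $\Gamma_j+\Delta_j$ are bounded, the two terms in \eqref{pause} decay geometrically from the two ends, and the deviation from $\bar x_k$ contributes at most $K(L+N_j)e^{-2N_j}$. If cycle $j$ is complete by time $t$, then $t\ge N_{j_0}+\dots+N_j$. Proposition \ref{schedule}\textit{iii}) now gives \textit{iii}).
\end{proof}

\subsection{The Determinant Threshold}

We can now prove the principal result, in which \eqref{primitive} is not assumed.

\begin{theo}\label{main}
Let $\phi$ be admissible, assume that $|\det J|\le1$, and let $r>0$. Then there exist an admissible $\tilde\phi$, a constant $c>0$, and a nonempty open set of initial conditions such that the following hold:
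\begin{enumerate}
\item $\tilde\phi(y)=\phi(y)$ for $|y|\ge r$, and $\tilde\phi(y)=\phi'(0)y$ near $0$.
\item For each $x_0$ in this set, the output of \eqref{lure} with nonlinearity $\tilde\phi$ does not converge and satisfies $E_t=O(t^{1-c})$. In particular, $E_t/t\to0$.
\item If $|\det J|<1$, then $E_t=O(\log t)$ for each $x_0$ in this set.
\end{enumerate}
\end{theo}

\begin{proof}
We first extend Proposition \ref{realize} to the case where the greatest common divisor in \eqref{primitive} is $d>1$. In this case, $G/(1-\kappa G)=\sum_{j\ge1}h_j\bz^{-j}$ is a rational function of $\bz^d$, and so $G(\bz)=\hat G(\bz^d)$. Let $(\hat A,\hat B,\hat C)$ be a minimal realization of $\hat G$. With input $u_k$, the equations
\[
x^i_{k+1}=x^{i+1}_k\quad(1\le i<d),\qquad x^d_{k+1}=\hat Ax^1_k+\hat Bu_k,\qquad y_k=\hat Cx^1_k
\]
realize $G$. This realization is minimal, since substituting $\bz^d$ preserves coprimeness, and we may take it to be $(A,B,C)$. For all $a\in\R$,
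\[
\det(\bz I-A-aBC)=\det(\bz^dI-\hat A-a\hat B\hat C).
\]
Thus $(\hat A,\hat B,\hat C)$ and $\kappa$ satisfy the assumptions of this section, and the two realizations have the same singular slopes. The smaller realization also satisfies \eqref{primitive}, since its coefficients are $h_{dj}$. The output of \eqref{lure} interleaves the $d$ outputs of the smaller model that start at $x_0^1,\dots,x_0^d$. Hence the conclusions of Proposition \ref{realize} hold on the product of $d$ balls.

Now let $\psi$ and $\cD$ be given by that proposition. Replacing $\psi(y)$ by $\varepsilon\psi(y/\varepsilon)$ scales the trajectories by $\varepsilon$, so we may assume that $\cD\subset(-r,r)$. Set $\tilde\phi(y)\triangleq\kappa y+\psi(y)$ on $\cD$ and $\tilde\phi(y)\triangleq\phi(y)$ for $|y|\ge r$. On each of the finitely many remaining intervals, join the endpoint values by two affine pieces that avoid the singular slope, if there is one. Then $\tilde\phi$ has properties \textit{i}) and \textit{ii}) of Definition \ref{adm}, and it inherits \textit{iii}) from $\phi$.
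\end{proof}

\begin{cor}\label{iff}
Let $\kappa\in\R$ be such that $J=A+\kappa BC$ is nonsingular and $\spr(J)>1$. Then the following are equivalent:
\begin{enumerate}
\item $|\det J|>1$.
\item For every admissible $\phi$ with $\phi'(0)=\kappa$ and almost all $x_0$, $\liminf_{t\to\infty}E_t/t>0$.
\end{enumerate}
If $|\det J|<1$, then there is a bounded admissible $\phi$ with $\phi'(0)=\kappa$ such that, for almost all $x_0$ in a nonempty open set,
\[
0<\liminf_{t\to\infty}\frac{E_t}{\log t}\le\limsup_{t\to\infty}\frac{E_t}{\log t}<\infty.
\]
\end{cor}

\begin{proof}
Since $\spr(A)<1$, we have $\kappa\ne0$. A periodic triangular wave that equals $\kappa y$ near $0$, and whose other slope is nonsingular, is admissible with $\alpha_{\rm l}=\alpha_{\rm h}=0$. Apply Theorem \ref{main} to this wave, and use Theorem \ref{lower}.
\end{proof}

\section{Examples}\label{sec4}

The linear dynamics below are taken from \cite[Section IV]{PKB}. When $A$ is nonsingular, $\det J=(1-\kappa G(0))\det A$, so the threshold can be read from the poles of $G$ and its value at $0$.

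\begin{exam}\label{ex1}
\emph{Both sides of the threshold occur for a single transfer function.}
Let $G(\bz)=(\bz-1)/(\bz^2-\bz+0.5)$. The characteristic polynomial of $J$ is $\bz^2-(1+\kappa)\bz+0.5+\kappa$, and thus $\spr(J)>1$ if and only if $\kappa>0.5$ or $\kappa<-1.25$. For $\kappa>0.5$ or $\kappa<-1.5$, every admissible nonlinearity gives positive mean power for almost all $x_0$. For $-1.5\le\kappa<-1.25$, some admissible nonlinearity gives zero mean power on an open set.
\hfill$\Diamond$
\end{exam}

\begin{exam}
\emph{The volume argument can give an explicit bound.}
Let $G$ be as in Example \ref{ex1}, and let $\phi=\tanh$. Then $f$ is injective and $\det f'(x)=0.5+\sech^2(Cx)$. Therefore,
\[
\int_\Omega\prod_{k<t}(0.5+\sech^2y_k)\,{\rm d}\mu=\mu(f^t(\Omega))\le\mu(\Omega).
\]
By Markov's inequality and the Borel--Cantelli lemma, $\limsup\frac1t\sum_{k<t}\log(0.5+\sech^2y_k)\le0$ for almost all $x_0$. The derivative of $\log(0.5+\sech^2y)$ has magnitude at most $\frac43|y|$, so this function is at least $\log1.5-\frac23y^2$. Consequently, for almost all $x_0$,
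\[
\liminf_{t\to\infty}E_t/t\ge1.5\log1.5>0.6.\tag*{$\Diamond$}
\]
\end{exam}

\begin{exam}
\emph{For some transfer functions, no slope at the origin guarantees positive mean power.}
Let $G(\bz)=\bz(\bz-1)/(\bz^3-0.5\bz^2+0.25)$. Since $G(0)=0$, we have $\det J=-0.25$ for all $\kappa$. Hence every admissible $\phi$, however unstable the equilibrium, can be modified on an arbitrarily short interval so that $E_t=O(\log t)$ on an open set. No slope is singular here, so the affine pieces in the proof of Theorem \ref{main} can be replaced by C$^1$ arcs. If $\phi$ is C$^1$, then the resulting $f$ is a C$^1$ diffeomorphism of $\R^3$.
\hfill$\Diamond$
\end{exam}

\section{Conclusions and Future Work}

Self-excitation does not imply positive mean power. For admissible nonlinearities, the linearization guarantees positive mean power for almost all initial conditions exactly when it expands volume. When it contracts volume, the best general lower bound on the output energy is logarithmic.

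Three questions remain open. First, the slowest possible growth for $|\det J|=1$ is located here only between $\log t$ and $t^{1-c}$. Second, the nonlinearity of Theorem \ref{main} is only PWC$^1$, and we do not know whether it can always be taken piecewise smooth or piecewise affine. Third, Theorem \ref{main} gives an open set of initial conditions, and we do not know which linear dynamics allow zero mean power for almost all initial conditions.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{steer}]
Let $\Sigma_\pm\triangleq\{j\ge1\colon h_{\pm j}\ne0\}$. Suppose that some $d\ge2$ divides every element of $\Sigma_-$. For each $i$ not divisible by $d$, the sequence $(h_{i+dm})_{m\in\Z}$ then vanishes for all sufficiently negative $m$. By the Cayley--Hamilton theorem for $J^d$, it vanishes identically, contrary to \eqref{primitive}. Hence both $\Sigma_+$ and $\Sigma_-$ have greatest common divisor 1, and the additive semigroups $S_\pm$ generated by $\Sigma_\pm\cup\{0\}$ contain all large integers.

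By observability, there exist $a,b\ge0$ such that $CJ^ae\ne0$ and $CJ^{-1-b}e'\ne0$. For large $L$, let
\[
\cA\triangleq(a+S_+)\cap(L-1-b-S_-).
\]
This set agrees with $a+S_+$ on $[0,2L/3]$, agrees with $L-1-b-S_-$ on $[L/3,L)$, and contains all integers in $[L/3,2L/3]$. The $\cA$-paths from $e$ to $e'$ thus form a nonempty affine space. On this space,
\begin{equation}\label{two}
y_i=CJ^ie+\sum_{j<i}h_{i-j}\eta_j,\qquad y_i+h\eta_i=CJ^{i-L}e'-\sum_{j>i}h_{i-j}\eta_j.
\end{equation}
A real affine space is not a finite union of proper affine subspaces. It therefore suffices to show, for each $i\in\cA$, that neither function in \eqref{two} is identically zero.

Let $i\le L/2$. The inputs $\eta_j$ with $j\in\cA$ and $j\le i$ can be chosen freely, because $n$ consecutive inputs in $(L/2,2L/3]$ can meet the terminal condition. If $i=a$, then $y_i=CJ^ae\ne0$. Otherwise, $i-j\in\Sigma_+$ for some $j\in\cA$, and $y_i$ depends on $\eta_j$. In either case we can arrange that $y_i\ne0$ and $\eta_i=0$, which makes both functions nonzero.

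Let $i>L/2$. Using inputs in $[L/3,L/2]$ to meet the terminal condition, we can choose freely the inputs $\eta_j$ with $j\in\cA$ and $j\ge i$. If $i=L-1-b$, then the second function in \eqref{two} equals $CJ^{-1-b}e'\ne0$. Otherwise, $j-i\in\Sigma_-$ for some $j\in\cA$, and this function depends on $\eta_j$. Again we can make it nonzero with $\eta_i=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{generic}]
A finite-dimensional real vector space is not a countable union of proper subspaces, and the $R$ paths can be chosen independently. It thus suffices to show that, on the homoclinic paths of one length $L\ge3n$, each of the functionals $y_i$ and $y_i-y_j$, where $i<j$, is nonzero. By observability, $C$ is nonzero on $\cU$ and on $\cS$. The matrices $J$ and $I-J^{j-i}$ are invertible on both subspaces.

A homoclinic path can start at any point of $\cU$, use zero input before time $L-n$, and then steer to $\xi_L=0$. This treats $y_i$ for $i\le L-n$ and $y_i-y_j$ for $j\le L-n$. A homoclinic path can also start at $0$, reach any point of $\cS$ at time $n$, and then use zero input. This treats $y_i$ and $y_i-y_j$ for $i\ge n$. In the remaining case, $i<n$ and $j>L-n\ge2n$. Choose $\xi_0\in\cU$ with $CJ^i\xi_0\ne0$, use zero input before time $n$, steer to $\xi_{2n}=0$, and then use zero input. This gives $y_i\ne0=y_j$.
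\end{proof}

\end{document}
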